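# Limits of local entropy formulas for networks with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing methods calculate the entropy of a spin model, and from it the partition function, by adding contributions from small regions of a network. Kirkley, Cantwell, and Newman have given such a formula, built on neighborhoods that contain loops of length up to $r+2$. Here we ask how accurate any formula of this kind can be when it is supplied with exact marginals. Allowing all sums of continuous functions of neighborhood marginals, we show that on large square lattices the best possible error per site, in the worst case over pairwise models, is of order exactly $1/r$. For regions of $k$ sites and arbitrary shape it lies between orders $1/(k\log k)$ and $1/k$. The lower bounds use strong, inhomogeneous interactions and hold already for Ising spins. The formula of Kirkley *et al.* does not attain the optimal rate: for the zero-field Ising ferromagnet on the square lattice it converges to a value that is too large at every finite temperature. We also treat zero-field ferromagnets with rationally independent couplings on any connected network. For these, a fixed linear combination of marginal entropies can be exact over an interval of temperatures if and only if its regions may be larger than the treewidth.

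## I. Introduction

Probabilistic models on networks arise in statistical physics, epidemiology, coding theory, and machine learning. Their local properties, such as the distribution of a few nearby spins, can often be estimated by sampling or by message passing. The entropy and the partition function are harder, because they depend on the normalization of the whole distribution. A standard remedy is to write the entropy as a sum of terms, each computed from the marginal distribution on one small region.

The oldest formula of this kind is Bethe's [1], which is exact on trees. Kikuchi [2] introduced larger regions, and Yedidia, Freeman, and Weiss [3] allowed general weights, known as counting numbers. Kirkley, Cantwell, and Newman (KCN) [4], building on Ref. [5], found a formula whose regions and fractional counting numbers are generated automatically from the loops of length at most $r+2$. It is exact on networks with no longer primitive cycles, and it is proposed as an approximation on all others. Their approach has since been extended to other graphical models and made more efficient [6, 7].

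This leaves a great deal of freedom unused. One could change the counting numbers, reshape the regions, or replace the marginal entropies by entirely different functions of the marginals. In this paper we establish how much can be gained by doing so. We supply every formula with exact marginals, so that the errors we find belong to the formula itself.

We prove three results. First, we find the optimal worst-case accuracy on the square lattice. The answer is sharp up to a constant for neighborhoods of given $r$, and up to a logarithm for regions of given size. Second, we calculate the large-$r$ limit of the KCN formula for translation-invariant models on that lattice, and find that it is in general not the entropy. Third, for generic zero-field ferromagnets on any connected network, we find the smallest region size at which temperature-independent counting numbers can be exact. None of these results rests on a hypothesis about computational complexity.

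## II. Materials and Methods

### A. Model description

Let $G=(V,E)$ be a network of $n$ nodes, each carrying a spin $s_i$ with $q\ge2$ states. A *pairwise model* is a distribution

$$
P(\mathbf s)=\frac{e^{-H(\mathbf s)}}{Z},\qquad H(\mathbf s)=-\sum_{(i,j)\in E}g_{ij}(s_i,s_j)-\sum_{i\in V}f_i(s_i), \tag{1}
$$

where the $g_{ij}$ and $f_i$ are arbitrary real functions. A *region* is a set of nodes $A$. We write $P_A$ for the marginal on $A$, $S_A$ for its entropy, and $S=S_V$.

We have $\ln Z=S-\langle H\rangle$, and $\langle H\rangle$ is given exactly by the one- and two-site marginals. An error in $S$ therefore produces the same error in $\ln Z$.

By the *square lattice* we mean the $L\times L$ lattice with periodic boundary conditions.

### B. Local formulas for the entropy

Given a family $\mathcal R$ of regions, a *local formula* is an expression

$$
\hat S=\sum_{A\in\mathcal R}F_A(P_A), \tag{2}
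$$

in which each $F_A$ is a continuous function on the closed simplex of distributions on $A$. The functions may be tailored to the network and may differ between regions. They need not be concave, small, or easy to compute. Counting numbers $c_A$ correspond to the special case $F_A=c_AS_A$.

The best worst-case error per site achievable with $\mathcal R$ is

$$
\epsilon(\mathcal R)=\inf_{\{F_A\}}\ \sup_{g,f}\ \frac{|\hat S-S|}{n}. \tag{3}
$$

### C. The neighborhood formula

The neighborhood $N_i^{(r)}$ consists of node $i$, its edges and neighbors, and all nodes and edges on cycles through $i$ of length at most $r+2$. Write $\cap_{ij}=N_i^{(r)}\cap N_j^{(r)}$, and let $|\cap_{ij}|$ be its number of nodes. The KCN formula [4] is

$$
S_{\rm KCN}=\sum_{((i,j))}\frac{S_{\cap_{ij}}}{\binom{|\cap_{ij}|}{2}}+\sum_{(i,j)\in E}W_{ij}S_{ij}+\sum_iC_iS_i, \tag{4}
$$

where $((i,j))$ runs over unordered pairs of distinct nodes lying in each other's neighborhoods, and

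$$
W_{ij}=1-\sum_{((l,m))}\frac{\mathbf 1\{(i,j)\in\cap_{lm}\}}{\binom{|\cap_{lm}|}{2}},\qquad
C_i=1-\sum_{j\in N_i^{(r)}\setminus i}\frac1{|\cap_{ij}|-1}-\sum_{j:(i,j)\in E}W_{ij}. \tag{5}
$$

On a tree, Eq. (4) reduces to the Bethe formula.

### D. Hiding entropy from the marginals

The obvious route to a lower bound would be to find two models with the same local marginals and different entropies. No such pair exists when the regions cover the edges, because a pairwise model is the unique maximum-entropy distribution with its edge marginals.

We use two *ensembles* of models instead. We arrange that, for every allowed region $A$, the random marginal $P_A$ has exactly the same law in both. Every formula of the form (2) then has the same mean in both, however its functions are chosen.

Our models enforce a system of linear equations, one along each row of a rectangle. In one ensemble the equations are independent. In the other at least half of them are redundant, so the entropy is larger. The main difficulty is that a region can read the partial sums carried along the rows. We interleave fixed columns with random ones so that these sums reveal nothing about the redundancy.

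## III. Results

We state the results here and give the proofs in the Supporting Materials.

### A. The best possible accuracy

Let $\mathcal N_r$ be the family of all regions contained in some neighborhood $N_i^{(r)}$. Let $\mathcal A_k$ be the family of all regions of at most $k$ nodes, however widely scattered.

**Theorem 1.** *There are absolute constants $K_1,K_2>0$ such that, for all $q\ge2$, $r\ge1$, and $k\ge2$, on every sufficiently large square lattice,*

$$
K_1\frac{\ln q}{r}\le\epsilon(\mathcal N_r)\le K_2\frac{\ln q}{r}, \tag{6}
$$

$$
K_1\frac{\ln q}{k\,(1+\log_qk)}\le\epsilon(\mathcal A_k)\le K_2\frac{\ln q}{k}. \tag{7}
$$

Thus no redesign of Eq. (4) within the class (2) that keeps its neighborhoods can have a worst-case error of smaller order than $1/r$. Equation (7) is sharp up to a constant when $q\ge k$, and up to a factor of $\log k$ for Ising spins.

A neighborhood has of order $r^2$ sites. Equation (7) shows that regions of order $r$ sites already reach accuracy $1/r$, and that for fixed $q$ regions of $o(r/\log r)$ sites cannot.

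The construction also applies away from lattices. A *tree decomposition* of $G$ is a tree of node sets, called bags, such that every edge lies in a bag and the bags containing any given node form a nonempty subtree. The *treewidth* ${\rm tw}(G)$ is one less than the smallest possible size of the largest bag.

**Corollary.** *There is an absolute constant $K_3$ such that, if $k,q\ge2$ and ${\rm tw}(G)\ge K_3k^{10}$, then every local formula on $G$ with regions of at most $k$ nodes has $\sup_{g,f}|\hat S-S|\ge\frac52k\ln2$.*

### B. The neighborhood formula on the square lattice

One might expect the KCN formula to attain the rate in Eq. (6). In fact its worst-case error does not tend to zero. Let $S_{\rm Bethe}=\sum_{(i,j)\in E}S_{ij}-3\sum_iS_i$ be the Bethe formula on the square lattice, again with exact marginals.

**Theorem 2.** *Let $r\ge2$ and $L\ge4r$. For every translation-invariant pairwise model on the square lattice, Eq. (4) with exact marginals gives*

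$$
S_{\rm KCN}=S+(\kappa-1)(S-S_{\rm Bethe})+O\!\left(\frac{n\ln q}{r}\right),\qquad \kappa=(2\ln2)^2=1.9218\ldots, \tag{8}
$$

*with an absolute implied constant. For the uniform zero-field Ising ferromagnet at any temperature $0<T<\infty$, the limit of $S_{\rm KCN}/n$ as $L\to\infty$ and then $r\to\infty$ is strictly larger than the true entropy per site.*

Large neighborhoods therefore reverse the sign of the Bethe error and retain 92% of its size. At the Ising critical point the true entropy per site is $0.306$, the Bethe formula gives $0.140$, and the KCN formula tends to $0.460$. This does not conflict with the exactness result of Ref. [4], since the lattice has primitive cycles longer than $r+2$.

The cause is that the first sum in Eq. (4) counts the bulk entropy $\kappa$ times. The other two sums remove the excess using only one- and two-site marginals. For translation-invariant models, the proof shows that dividing the first sum by $\kappa$ and discarding the other two leaves an error per site of $O(\ln q/r)$.

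### C. Exact formulas on general networks

We now ask how far exactness can be extended. Every tree decomposition gives an exact formula, the junction tree formula [8]:

$$
S=\sum_{\text{bags }A}S_A-\sum_{\text{adjacent bags }A,A'}S_{A\cap A'}. \tag{9}
$$

There are also exact formulas whose regions contain no tree decomposition at all. On a ring of six nodes, numbered in order, every pairwise model satisfies

$$
S=S_{2356}+S_{1346}+S_{1245}-S_{135}-S_{246}. \tag{10}
$$

To check this, let $\phi_i$ be the entropy of $s_i$ given all other spins. If no two nodes of $Y$ are adjacent, the Markov property gives $S_{V\setminus Y}=S-\sum_{i\in Y}\phi_i$. The positive terms of Eq. (10) therefore add to $3S-\sum_i\phi_i$, and the subtracted terms add to $2S-\sum_i\phi_i$.

No region in Eq. (10) contains three consecutive nodes. Yet every tree decomposition has a bag containing some node together with all its neighbors: take a leaf, after merging any bag that is contained in an adjacent one.

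Such cancellations might conceivably allow exact formulas with regions smaller than any junction tree permits. Our last result shows that they do not, even for a single generic ferromagnet.

**Theorem 3.** *Let $G$ be connected, with at least one edge. Consider the zero-field Ising model $H=-\beta\sum_{(i,j)\in E}J_{ij}s_is_j$, with positive couplings $J_{ij}$ that are linearly independent over the rationals. There exist real numbers $c_A$, independent of $\beta$, such that*

$$
S=\sum_{|A|\le k}c_AS_A \tag{11}
$$

*on some open interval of $\beta>0$ if and only if $k\ge{\rm tw}(G)+1$.*

The counting numbers may depend on both the network and the couplings. The condition on the couplings holds for almost all choices, including choices arbitrarily close to uniform.

## IV. Discussion

We have determined the order of the best worst-case accuracy of neighborhood entropy formulas on the square lattice, and shown that the KCN formula falls short of it. We have also found the region size needed for exactness with arbitrary counting numbers, for generic zero-field ferromagnets.

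The closest earlier work on exactness is that of Pakzad and Anantharam [9], who relate exactness of the Kikuchi approximation to junction trees. Their counting numbers are fixed by the regions. Ours are free, and Eq. (10) shows that exact formulas then need not come from junction trees. Yeung, Lee, and Ye [10] showed that the information measure of a Markov random field is supported on connected sets, which is the idea behind Eq. (18) below. Hack [7] proved an optimality result for running time, among single-variable message passing schemes on networks with bounded loops. Chandrasekaran, Srebro, and Harsha [11] showed that large treewidth makes inference hard, under complexity-theoretic hypotheses.

On accuracy, Schlijper [12] proved convergence of a Kikuchi hierarchy for translation-invariant lattice models. Our upper bounds use the standard device of conditioning on a cutset, as for instance in Ref. [13]. The new content of Theorem 1 is in the lower bounds, and we know of no earlier ones that cover arbitrary functions of exact marginals. The construction borrows from secret sharing with linear codes [14] and from circuits that resist probing [15]. Local indistinguishability has also been studied as an obstacle to learning distributions [16].

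The results have limits. The lower bounds use strong, inhomogeneous interactions, and particular models may allow much faster convergence. The results concern exact marginals, so they do not exclude an algorithm whose errors in the marginals offset errors in its formula. We also leave open whether the logarithm in Eq. (7) can be removed for Ising spins.

## Supporting Materials

### 1. Proof of the lower bounds in Theorem 1

Let $H_0\ge0$ be a pairwise energy with minimum zero. As $\lambda\to\infty$, the model with energy $\lambda H_0$ tends to the uniform distribution on the zeros of $H_0$. Both $S$ and $\hat S$ are continuous, so we may include these uniform distributions in the supremum in Eq. (3). In particular, we may impose hard constraints on sites and edges.

Let $Q$ be the largest power of two with $Q^2\le q$, or $Q=2$ if $q<4$. Then $\ln Q\ge\frac14\ln q$. Let $\mathbb F$ be the field with $Q$ elements. We first assume $q\ge4$.

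We work on a rectangle of $m=10k$ rows and $2M$ columns, and treat two cases together.

* *Size case.* The allowed regions have at most $k$ sites, and $M=k\lceil40+4\log_Qk\rceil$.
* *Window case.* The allowed regions lie within $k$ consecutive rows and $k$ consecutive columns, and $M=40k$.

In both cases an allowed region meets at most $k$ rows, and the empty region is allowed.

**A code.** Let $\mathcal K\subset\mathbb F^m$ be a maximal subspace in which every nonzero vector has more than $k$ nonzero entries. By maximality, the Hamming balls of radius $k$ around its elements cover $\mathbb F^m$. Each ball has at most $[10e(Q-1)]^k\le Q^{5k}$ elements, so $\dim\mathcal K\ge5k$. (This is the Gilbert–Varshamov argument.)

It follows that $\dim\mathcal K^\perp\le5k$. Moreover, $\mathcal K^\perp$ projects onto $\mathbb F^I$ for every set $I$ of at most $k$ rows, since otherwise a nonzero vector of $\mathcal K$ would be supported on $I$.

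**The fixed columns.** We will choose pairs $(\mathbf a_t,\mathbf b_t)\in\mathcal K^\perp\times\mathbb F^m$ for $t=1,\dots,M$. Say that pair $t$ *misses* a nonzero vector $\mathbf w$ if

$$
\mathbf w\notin\mathcal K\ \text{ and }\ \mathbf w\cdot\mathbf a_t=0,\qquad\text{or}\qquad \mathbf w\in\mathcal K\ \text{ and }\ \mathbf w\cdot\mathbf b_t=0.
$$

A uniformly random pair misses any given nonzero $\mathbf w$ with probability $1/Q$.

To each allowed region $A$ we assign a set $U_A$ of at least $M-k$ indices $t$ for which columns $2t-1$ and $2t$ contain no site of $A$. In the size case we take all such indices. In the window case we take the complement of an interval of $k$ indices that covers $A$.

For $\alpha\in\mathbb F^A$ and $\mathbf z\in\mathbb F^m$, define vectors $\mathbf e_l$ and $\mathbf w_t$ in $\mathbb F^m$ by

$$
(\mathbf e_l)_i=\sum_{j\ge l:\,(i,j)\in A}\alpha_{ij},\qquad \mathbf w_t=\mathbf e_{2t}-\mathbf z\quad(t\in U_A). \tag{12}
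$$

**Lemma 1.** *The pairs can be chosen so that there is no allowed $A$, with $\alpha$ and $\mathbf z$, for which every $\mathbf w_t$ with $t\in U_A$ is nonzero and missed by pair $t$.*

*Proof.* Choose the pairs independently and uniformly. A given sequence of nonzero vectors $(\mathbf w_t)_{t\in U_A}$ is missed throughout with probability at most $Q^{k-M}$.

In the size case there are at most $(2mM+1)^kQ^{k+m}$ sequences. Writing $M=k\Lambda$, the probability of failure is at most $(21k^2\Lambda\,Q^{12-\Lambda})^k$. This is less than one, because $\Lambda/2\ge\log_Q\Lambda$ and $\Lambda/2\ge20+2\log_Qk>12+\log_Q(21k^2)$.

In the window case, $\mathbf w_t$ takes one value to the left of the excluded interval and one value to its right. There are thus at most $MQ^{2m}$ sequences, and the probability of failure is at most $40k\,Q^{-19k}<1$. ∎

**The ensembles.** Fix pairs as in Lemma 1. For $\tau\in\{0,1\}$, let $B$ be the random $m\times2M$ matrix with columns

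$$
\mathbf B_{2t-1}=\mathbf a_t,\qquad \mathbf B_{2t}=\boldsymbol\gamma_t+\tau\mathbf b_t, \tag{13}
$$

where the $\boldsymbol\gamma_t$ are independent and uniform in $\mathcal K^\perp$. For any set $I$ of at most $k$ rows, the restriction of $\boldsymbol\gamma_t$ to $I$ is uniform. Hence the submatrix $B_I$ formed by those rows has the same law for $\tau=0$ and $\tau=1$.

Each matrix $B$ defines a model in which the spin at site $(i,j)$ is an element of $\mathbb F^2$. Any surplus spin states are forbidden. Vertical neighbors must have equal first entries, so we can write the spin as $(x_j,y_{ij})$. Along each row we impose

$$
y_{i1}=B_{i1}x_1,\qquad y_{ij}=y_{i,j-1}+B_{ij}x_j,\qquad y_{i,2M}=0. \tag{14}
$$

All of these are site or edge constraints. Under them $\mathbf x$ is uniform on $\ker B$ and $y_{ij}=\sum_{l\le j}B_{il}x_l$. The entropy is $(2M-\operatorname{rank}B)\ln Q$.

**Lemma 2.** *If $A$ is allowed and $I$ is the set of rows it meets, then $P_A$ is a function of $B_I$ alone, the same function for both values of $\tau$. Moreover, $\operatorname{rank}B=10k$ when $\tau=1$, and $\operatorname{rank}B\le5k$ when $\tau=0$.*

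*Proof.* The spins in $A$ are a linear function of $\mathbf x$ that is determined by $B_I$, and $P_A$ is uniform on the image of $\ker B$ under this function. We show that this image equals the image of $\ker B_I$. Since $\ker B\subset\ker B_I$, it suffices to show that any linear form

$$
\sum_{(i,j)\in A}(\alpha_{ij}y_{ij}+\alpha'_{ij}x_j)
$$

that vanishes on $\ker B$ also vanishes on $\ker B_I$.

Such a form equals $\mathbf z^{\mathsf T}B\mathbf x$ for some $\mathbf z\in\mathbb F^m$. If column $l$ contains no site of $A$, the coefficient of $x_l$ in the form is $\mathbf e_l\cdot\mathbf B_l$. For $t\in U_A$ we have $\mathbf e_{2t-1}=\mathbf e_{2t}$, so comparing coefficients gives

$$
\mathbf w_t\cdot\mathbf a_t=0,\qquad \mathbf w_t\cdot(\boldsymbol\gamma_t+\tau\mathbf b_t)=0. \tag{15}
$$

The first equation says that every $\mathbf w_t\notin\mathcal K$ is missed.

* If $\tau=0$, Lemma 1 gives a $t$ with $\mathbf w_t\in\mathcal K$. All columns of $B$ lie in $\mathcal K^\perp$, so $\mathbf w_t^{\mathsf T}B=0$.
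* If $\tau=1$, the second equation shows that every nonzero $\mathbf w_t\in\mathcal K$ is also missed, because $\mathbf w_t\cdot\boldsymbol\gamma_t=0$. Lemma 1 then gives a $t$ with $\mathbf w_t=0$.

In either case $\mathbf z^{\mathsf T}B=\mathbf e_{2t}^{\mathsf T}B$. The vector $\mathbf e_{2t}$ is supported on $I$, so the form vanishes on $\ker B_I$.

For $\tau=1$ and $A=\emptyset$, the same argument shows that $\mathbf z^{\mathsf T}B=0$ forces $\mathbf z=0$, so the rank is $m$. For $\tau=0$ the rank is at most $\dim\mathcal K^\perp\le5k$. ∎

**Tiling the lattice.** Place $\nu\ge n/(8mM)$ disjoint rectangles on a large lattice. Give them independent matrices with a common value of $\tau$. Fix all remaining spins, and put no interaction on the remaining edges.

For $\mathcal A_k$ we use the size case. For $\mathcal N_r$ we use the window case with $k=r+3$, which applies because $N_i^{(r)}$ lies within distance $r/2+1$ of $i$. For large $L$, every region then meets every rectangle in an allowed set.

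The marginal $P_A$ is a product over the rectangles, so by Lemma 2 its law does not depend on $\tau$. The mean of $\hat S$ is therefore the same in the two ensembles, while the means of $S$ differ by at least $5\nu k\ln Q$. Some model must have

$$
|\hat S-S|\ge\tfrac52\,\nu k\ln Q\ge\frac{n\ln Q}{32M}. \tag{16}
$$

Substituting the two values of $M$ gives the lower bounds in Eqs. (6) and (7) for $q\ge4$.

**Ising spins.** For $q=2$ or $3$ we have $Q=2$, and we use only the spin states $0$ and $1$. Replace each site $(i,j)$ by a square tile of fixed size. The tile contains a Boolean circuit with inputs $x_j$ at the top and $y_{i,j-1}$ at the left, and outputs $x_j$ at the bottom and $y_{ij}$ at the right. The circuit can be taken planar and made of NAND gates, since wire crossings can be built from such gates [17].

We draw the wires as lattice paths of equality constraints. The gate $c=1-ab$ is the zero set of the nonnegative pairwise energy

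$$
ab+(1-c)(3-2a-2b).
$$

This energy fits on a lattice plaquette whose fourth corner duplicates one of the three spins. Only two circuits are needed, one for each value of $B_{ij}$, so a single tile size suffices. We fix to zero all unused spins and both ends of each row.

The zero-energy states again correspond one-to-one to $\ker B$. Every spin in tile $(i,j)$ is a function of $B_{ij}$, $x_j$, and $y_{ij}$, and the tiles met by a region form an allowed set. Lemma 2 therefore still applies, and the bound (16) changes only by a constant factor in $\nu$. ∎

**Proof of the Corollary.** One rectangle of tiles, in the size case with $Q=2$, fits in a square grid of side $h=O(k\log k)$. Chuzhoy and Tan [18] proved that every network of treewidth at least $K h^9(\log h)^K$, for an absolute constant $K$, contains the $h\times h$ grid as a minor. This means that the grid sites can be represented by disjoint connected sets of nodes, with an edge joining the sets of any two adjacent sites.

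Constrain the spins within each set to be equal, place the grid interactions on the joining edges, and fix all other spins. A region of $k$ nodes sees at most $k$ grid sites. The first inequality in Eq. (16) therefore holds with $\nu=1$. ∎

### 2. Proof of the upper bounds in Theorem 1

Cut the lattice into rectangles $R$ with sides between $\ell$ and $2\ell$, and set $\hat S=\sum_RS_R$. Subadditivity gives $\hat S\ge S$.

Let $\partial R$ be the perimeter of $R$. Given all the perimeter spins, the interiors are independent and each depends only on its own perimeter. Hence $S\ge\sum_R(S_R-S_{\partial R})$. Since $|\partial R|\le4|R|/\ell$, we obtain

$$
0\le\hat S-S\le\frac{4n\ln q}{\ell}.
$$

For $r\ge16$ take $\ell=\lfloor r/8\rfloor$. Each rectangle lies in the neighborhood of one of its corners, which proves the upper bound in Eq. (6).

For Eq. (7), expand $S_R$ by the chain rule, taking the perimeter first and then the interior in reading order. By the Markov property, each interior spin need only be conditioned on the perimeter and the $2\ell$ preceding interior spins. Thus $S_R$ is a signed sum of entropies of regions with at most $10\ell+1$ sites, and for $k\ge22$ we can take $\ell=\lfloor k/11\rfloor$.

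For smaller $r$ or $k$, the formula $\hat S=0$ suffices. ∎

### 3. Proof of Theorem 2

**Entropy of a region.** Let $\partial A$ be the set of sites of $A$ with a neighbor outside $A$, and let $A^\circ=A\setminus\partial A$. For a translation-invariant model,

$$
|A|\frac Sn\le S_A\le|A|\frac Sn+|\partial A|\ln q. \tag{17}
$$

The first inequality follows from Shearer's inequality [19], which says that if a family of regions covers every site $d$ times, then their entropies sum to at least $dS$. We apply it to the $n$ translates of $A$.

For the second, the Markov property gives $S_A=S_{\partial A}+S-S_{V\setminus A^\circ}$. We then apply the first inequality to $V\setminus A^\circ$.

**Geometry.** Put $\rho=\lfloor r/2\rfloor+1$, and give the site $(a,b)$ the rotated coordinates $u=a+b$ and $v=a-b$, which have equal parity. The neighborhood of the origin is the subgraph induced on the square $|u|,|v|\le\rho$ with its four corners removed. Indeed, each edge of this subgraph lies on a lattice rectangle of perimeter at most $2\rho$ through the origin, and no cycle that short reaches any other site.

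Since $L\ge4r$, there is no wrapping around the lattice. For $j=(u,v)$ in this neighborhood,

$$
|\cap_{0j}|=\tfrac12(2\rho-|u|)(2\rho-|v|)+O(\rho),
$$

which is of order $\rho^2$ uniformly in $j$. The intersection has $O(\rho)$ boundary sites and $2|\cap_{0j}|+O(\rho)$ edges. The points $(u,v)/\rho$ have density $\rho^2/2$, so a Riemann sum gives

$$
\sum_{j\in N_0^{(r)}\setminus0}\frac1{|\cap_{0j}|-1}=\left(\int_{-1}^1\frac{dx}{2-|x|}\right)^2+O(1/\rho)=\kappa+O(1/r).
$$

**The three sums.** By Eq. (17), the first sum in Eq. (4) is

$$
n\sum_{j\in N_0^{(r)}\setminus0}\frac{S_{\cap_{0j}}}{|\cap_{0j}|\,(|\cap_{0j}|-1)}=\kappa S+O\!\left(\frac{n\ln q}{r}\right).
$$

By the symmetry of the lattice, $W_{ij}$ has the same value $W$ on all $2n$ edges. Summing Eq. (5) over the edges gives $2n(1-W)=2n\kappa+O(n/r)$. Hence

$$
W=1-\kappa+O(1/r),\qquad C_i=-3(1-\kappa)+O(1/r).
$$

The last two sums in Eq. (4) therefore add to $(1-\kappa)S_{\rm Bethe}+O(n\ln q/r)$. This proves Eq. (8).

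**The Ising model.** Let $\sigma$, $\sigma_B$, and $\xi$ be the limits as $L\to\infty$ of $S/n$, $S_{\rm Bethe}/n$, and the nearest-neighbor correlation, at $\beta=1/T$. By Onsager's solution [20] these limits exist, $\xi$ is continuous and increasing in $\beta$, and $d\sigma=-2\beta\,d\xi$.

Directly from its definition, $\sigma_B=2h_2\bigl(\frac{1+\xi}2\bigr)-\ln2$, where $h_2$ is the binary entropy. Thus $d\sigma_B=-2\operatorname{artanh}\xi\,d\xi$. Both entropies equal $\ln2$ at $\beta=0$, so

$$
\sigma-\sigma_B=2\int_0^\beta\bigl[\operatorname{artanh}\xi(\beta')-\beta'\bigr]\,d\xi(\beta').
$$

Ferromagnetic correlations cannot increase when edges are deleted [21]. Keeping a single plaquette shows that $\xi>\tanh\beta$ for $\beta>0$. Hence $\sigma>\sigma_B$, and the second claim follows from Eq. (8).

The numerical values in Section III B use the critical values $\xi=1/\sqrt2$ and $\sigma=0.3065$. ∎

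### 4. Proof of Theorem 3

If $k\ge{\rm tw}(G)+1$, Eq. (9) gives the required formula. For the converse we turn Eq. (11) into a combinatorial identity.

Put $x_e=e^{-2\beta J_e}$ for each edge $e$. By rational independence, distinct monomials in the $x_e$ are exponentials in $\beta$ with distinct rates. Therefore no nonzero polynomial in $\beta$ and the $x_e$ vanishes on an interval of $\beta$, and we may treat these quantities as independent variables.

Let $\mathcal F$ be their field of real rational functions. On this field $d/d\beta$ acts as

$$
D=\partial_\beta-2\sum_eJ_ex_e\,\partial_{x_e}.
$$

The next lemma is an instance of a classical argument of Ostrowski [22].

**Lemma 3.** *Let $\pi_1,\dots,\pi_p$ be irreducible real polynomials in the $x_e$, no two proportional and none a monomial. On any interval where none of them vanishes, the functions $1,\ln|\pi_1|,\dots,\ln|\pi_p|$ are linearly independent over $\mathcal F$.*

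*Proof.* Suppose not, and take a nontrivial relation $\sum_la_l\ln|\pi_l|=\psi$, with $a_l,\psi\in\mathcal F$, that has as few logarithms as possible. We may assume $a_1=1$. Its derivative has fewer logarithms and so must be trivial. Thus every $a_l$ is constant, and

$$
D\psi=\sum_la_l\frac{D\pi_l}{\pi_l}.
$$

The operator $D$ multiplies the monomials of $\pi_1$ by distinct numbers. So $D\pi_1$ has degree at most that of $\pi_1$ and is not a constant multiple of it, which means that $\pi_1$ does not divide $D\pi_1$. The right-hand side therefore has a simple pole along $\pi_1$.

But if $\psi$ has no pole along $\pi_1$, neither does $D\psi$. If $\psi$ has a pole of order $d\ge1$ there, then $D\psi$ has a pole of order $d+1$. Either way we have a contradiction. ∎

**From entropies to probabilities.** Suppose Eq. (11) holds on an interval. For nonempty $A$ put $b_A=c_A-\mathbf 1\{A=V\}$, with $c_A=0$ when $|A|>k$. Then $\sum_Ab_AS_A=0$.

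Let $\mu(\mathbf s)$ be the product of $x_e$ over the edges whose two spins disagree. Since $P(\mathbf s)\propto\mu(\mathbf s)$,

$$
\sum_{\mathbf s}\mu(\mathbf s)\sum_Ab_A\ln P_A(\mathbf s_A)=0.
$$

Each $P_A(\mathbf s_A)$ is a rational function of the $x_e$. Factor it into irreducibles, and shrink the interval so that no factor vanishes on it. Constant and monomial factors have logarithms in $\mathcal F$. For any other irreducible factor $\pi$, Lemma 3 gives the polynomial identity

$$
\sum_{\mathbf s}\mu(\mathbf s)\sum_Ab_A\operatorname{ord}_\pi P_A(\mathbf s_A)=0,
$$

where $\operatorname{ord}_\pi$ denotes the exponent of $\pi$ in the factorization.

Because $G$ is connected, only the two fully aligned states contribute to the constant term of this polynomial, and they contribute equally. Let $p_A$ be the probability that all spins in $A$ equal $+1$. We conclude that $\sum_Ab_A\operatorname{ord}_\pi p_A=0$ for every such $\pi$.

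Now $p_A$ is a ratio of two sums of monomials $\mu(\mathbf s)$, each of which includes the monomial $1$. These sums are divisible by no $x_e$ and are positive on $[0,1]^E$. All nonconstant factors therefore cancel from $\sum_Ab_A\ln p_A$, and this function is constant on the whole cube $[0,1]^E$.

**Connected sets.** Let $X$ be a nonempty connected set of nodes. Setting $x_e=0$ on the edges inside $X$, and $x_e=1$ elsewhere, locks the spins of $X$ together and leaves the rest independent. At this point of the cube,

$$
-\log_2p_A=|A|-|A\cap X|+\mathbf 1\{A\cap X\ne\emptyset\}.
$$

At the point where every $x_e=1$ we have $-\log_2p_A=|A|$. Comparing the two points gives

$$
\sum_Ab_A\mathbf 1\{A\cap X\ne\emptyset\}=\sum_{i\in X}d_i,\qquad d_i=\sum_{A\ni i}b_A.
$$

Define $c'_{\{i\}}=c_{\{i\}}-d_i$ for single nodes and $c'_A=c_A$ otherwise. Then

$$
\sum_Ac'_A\,\mathbf 1\{A\cap X\ne\emptyset\}=1\quad\text{for every nonempty connected }X. \tag{18}
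$$

**Brambles.** A *bramble* is a family of nonempty connected sets $X_1,\dots,X_t$, any two of which intersect or are joined by an edge. Seymour and Thomas [23] proved that every network has a bramble such that any set meeting all its members has at least ${\rm tw}(G)+1$ nodes. Take such a bramble.

For nonempty $Y\subset\{1,\dots,t\}$, the union $X_Y=\bigcup_{l\in Y}X_l$ is connected. By inclusion–exclusion,

$$
\sum_{Y\ne\emptyset}(-1)^{|Y|+1}\,\mathbf 1\{A\cap X_Y\ne\emptyset\}=\mathbf 1\{A\text{ meets every }X_l\}.
$$

Apply Eq. (18) to each $X_Y$ and sum with these signs. Since $\sum_{Y\ne\emptyset}(-1)^{|Y|+1}=1$, we find

$$
\sum_{A\text{ meeting every }X_l}c'_A=1.
$$

Hence some $A$ with $c'_A\ne0$ meets every member of the bramble. It has $|A|\ge{\rm tw}(G)+1\ge2$, so $c_A=c'_A\ne0$. Therefore $k\ge{\rm tw}(G)+1$. ∎
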